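\documentclass[runningheads,orivec]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd,array}

\newcommand{\ret}{\mathit{ret}}
\newcommand{\nil}{\mathtt{nil}}
\newcommand{\fail}{\mathtt{fail}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\pair}[1]{\langle #1\rangle}
\newcommand{\Let}[2]{\mathtt{let}\ #1\ \mathtt{in}\ #2}
\newcommand{\Rec}[2]{\mathtt{letrec}\ #1\ \mathtt{in}\ #2}
\newcommand{\If}[3]{\mathtt{if}\ #1\ \mathtt{then}\ #2\ \mathtt{else}\ #3}
\newcommand{\boldemph}[1]{\textbf{\emph{#1}}}

\begin{document}
\title{A Short Soundness Proof for\\ Higher-Order Bounded Model Checking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Soundness Proof for Higher-Order BMC}
\institute{}
\maketitle

\begin{abstract}
Lin and Tzevelekos translate higher-order programs with general references
into SMT formulas. Their soundness theorem says that, for inputs of ground
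type, the formula determines the outcome of the bounded execution up to
renaming of fresh methods. We give a short, self-contained proof of this
theorem. Like the original, it concerns their basic translation, in which we
correct one misprinted index. We show directly that the formula is
satisfiable, and then read the execution off the values that it forces. This
takes a single induction on the translation, which never enters an unexecuted
branch.
\end{abstract}

\section{Introduction}

In Bounded Model Checking (BMC)~\cite{bmc,cbmc}, a program is unfolded to a
fixed depth and turned into a formula, which a solver then searches for errors.
Lin and Tzevelekos~\cite{LT} apply the method to \textsc{HORef}, a
call-by-value calculus in which functions can be passed, returned and stored.
They represent functions by names, and unfold a call to an unknown function
once for each name of the right type. Their main theorem states that, when the
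free variables of a program have ground type and are given values, the formula
entails precisely the outcome of the bounded execution, up to the choice of
fresh names.

The proof in~\cite{LT} builds a satisfying assignment while it follows the
execution. Since the formula also describes code that is not executed, the
assignment has to be carried through that code as well. This leads to two
inductions over the translation (Lemmas~2 and~3 there), with cases and subcases
for the constructs of the language. The argument also uses a language extended
with ill-formed terms, a lemma for propagating preconditions, and weakening of
configurations. It takes termination and determinacy of the semantics as given.

To see what unexecuted code does to the formula, take the following program
with input $n=1$.
\[
\begin{array}{l}
\mathtt{let}\ f=\ \mathtt{if}\ n\ \mathtt{then}\ \lambda x.\,x+1\\
\phantom{\mathtt{let}\ f=\ \mathtt{if}\ n\ }\mathtt{else}\
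   (r:=\fail;\ \Let{y={!r}}{\lambda x.\,y})\\
\mathtt{in}\ f\,0
\end{array}
\]
The failed assignment leaves the new contents of $r$ unconstrained. The
variable that stands for $y$ can therefore be any integer, or even an error
token. The translation still names $\lambda x.\,y$ and unfolds it at the call
$f\,0$. So the formula has infinitely many models, although they all agree on
the code that is executed.

Our proof uses only that common part. We first observe that the formula is
satisfiable for a syntactic reason: each clause can be solved for its own fresh
variables. We then fix, once for the whole proof, the partial assignment
\[
\sigma(z)=v\quad\iff\quad\text{the formula, with the given inputs, entails }z=v,
\]
where $v$ ranges over closed values. Under $\sigma$, a variable such as the one
for $y$ simply stays free. Hence the ordinary requirement that a configuration
be \emph{closed} already says that its variables have proper values, and the
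same ones in all models. Applying $\sigma$ to the executed calls of the
translation turns them into a derivation in the operational semantics. We need
no uniqueness lemma for unexecuted code, no extension of assignments along the
induction, no extended terms and no weakening. Termination of the bounded
semantics comes out as a consequence.

The theorem and the statement of Lemma~\ref{lem:names} are due to Lin and
Tzevelekos, and the conclusion of our Lemma~\ref{lem:main} is modelled on their
Lemma~2. The satisfiability argument is the familiar one for definitional
encodings~\cite{tseitin}, and $\sigma$ is an analogue of the \emph{backbone} of
a propositional formula~\cite{backbone}. Comparing symbolic and concrete
evaluation under a fixed model is standard. Related correctness results are
those of Voirol, Kneuss and Kuncak for pure higher-order programs~\cite{vkk}
and of Porncharoenwase et al.\ for symbolic evaluation with
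merging~\cite{leanette}. They concern other encodings, and we do not use them.
Here, arguing one model at a time would give each model's result only up to
renaming, whereas the theorem asks for one result common to all models. Our
comparisons and numbering refer to~\cite{LT}; we have not been able to consult
the later conference paper~\cite{LT19}.

Sections~\ref{sec:lang} and~\ref{sec:trans} recall the language and the
translation, tabulated so that all compound terms can be handled together.
Section~\ref{sec:sound} derives the theorem from two lemmas, which are proved
in the Appendix. The points-to optimisation of~\cite{LT} is not part of their
theorem, and we do not treat it.

\section{The Language: \textsc{HORef}}\label{sec:lang}

Types are built from $\mathtt{unit}$ and $\mathtt{int}$ by $\times$ and $\to$,
and are \emph{ground} if they contain no arrow. There are infinitely many
variables $x$ and references $r$ of each type, and infinitely many method
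\boldemph{names} $m$ of each function type. Terms and values are
\begin{align*}
M,N,P::={}&\fail\mid x\mid m\mid i\mid()\mid{!r}\mid\lambda x.N
           \mid\Rec{f=\lambda x.N}{P}\\
 \mid{}&\pi_i\,M\mid r:=M\mid M\oplus N\mid\pair{M,N}\mid\Let{x=M}{N}\\
 \mid{}&m\,M\mid x\,M\mid\If{M}{N_1}{N_0}\\
v::={}&x\mid m\mid i\mid()\mid\pair{v,v}
\end{align*}
where $\oplus$ ranges over total operations on the integers. We call the forms
on the second and third lines \boldemph{compound}. Terms are simply typed and
taken up to $\alpha$-equivalence. Conditions are integers, and each occurrence
of $\fail$ carries an arbitrary type. A closed value of function type is thus a
name. An \boldemph{outcome} $\chi$ is a closed value or one of the two
\boldemph{aborts}, $\fail$ and $\nil$. The latter signals that the bound has
been exceeded.

\paragraph{Bounded operational semantics}
A \boldemph{configuration} $(M,R,S,k)$ consists of a term, a \emph{repository}
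$R$ mapping names to $\lambda$-abstractions, a \emph{store} $S$ mapping
references to values, and a bound $k\in\mathbb N\cup\{\nil\}$, where
$0-1=\nil$. Both maps are finite and respect types. The configuration is
\boldemph{closed} if it has no free variables, and \boldemph{valid} if every
name in it belongs to $\dom(R)$ and every reference to $\dom(S)$.

The relation $\Downarrow$ takes closed valid configurations to \emph{results}
$(\chi,R',S')$. At an exhausted bound the only rule is
$(M,R,S,\nil)\Downarrow(\nil,R,S)$. For $k\neq\nil$ the axioms are
\begin{align*}
(\fail,R,S,k)&\Downarrow(\fail,R,S), & ({!r},R,S,k)&\Downarrow(S(r),R,S),\\
(v,R,S,k)&\Downarrow(v,R,S), &
(\lambda x.N,R,S,k)&\Downarrow(m,R[m\mapsto\lambda x.N],S),
\end{align*}
and $(\Rec{f=\lambda x.N}{P},R,S,k)$ inherits the result of the premise
\[
(P\{m/f\},\ R[m\mapsto\lambda x.N\{m/f\}],\ S,\ k).
\]
In both places $m$ is any name of the right type outside $\dom(R)$.

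\begin{figure}[t]
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{term} & M_2,\ k_2 & \text{outcome}\\\hline
\pi_i\,M_1 & \text{none} & \pi_i\,v_1\\
r:=M_1 & \text{none} & ()\\
M_1\oplus N & N,\ k & v_1\oplus v_2\\
\pair{M_1,N} & N,\ k & \pair{v_1,v_2}\\
\Let{x=M_1}{N} & N\{v_1/x\},\ k & v_2\\
m\,M_1 & N\{v_1/y\},\ k-1 & v_2\\
\If{M_1}{N_1}{N_0} & N_j,\ k & v_2\\\hline
\end{array}
\]
\caption{Evaluation of compound terms. For $m\,M_1$ we have
$R(m)=\lambda y.N$. For the conditional, $j$ is $0$ when $v_1=0$ and $1$
otherwise.}\label{fig:sem}
\end{figure}

A compound term has a first premise $(M_1,R,S,k)\Downarrow(v_1,R_1,S_1)$ and
possibly a second premise $(M_2,R_1,S_1,k_2)\Downarrow(v_2,R_2,S_2)$, as listed
in Figure~\ref{fig:sem}. Its result consists of the listed outcome and the
repository and store of the last premise, except that $r:=M_1$ has store
$S_1[r\mapsto v_1]$. If a premise yields an abort instead of a value,
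evaluation stops and the result of that premise is the result of the term. This
last rule, in the style of the exception convention of~\cite{sml}, stands for
the separate abort rules of~\cite{LT}.

The rules substitute and store only closed values of the right type, enter each
new name in the repository, and never remove a name or a reference. Therefore
every configuration reached from a closed valid one is closed and valid, and
every result is closed and mentions only names in its own repository.

\paragraph{Nominal determinacy}
Finite type-preserving permutations of names act on all syntactic
objects~\cite{nominal}. We write $X\sim_\Delta Y$ if such a permutation sends
$X$ to $Y$ and fixes each name in $\Delta$.

\begin{lemma}\label{lem:names}
Let $c=(M,R,S,k)$ be closed and valid, with $c\Downarrow X$. Then
$c\Downarrow Y$ if and only if $X\sim_{\dom(R)}Y$.
\end{lemma}
\begin{proof}
Permutations send derivations to derivations, and one that fixes each name in
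$\dom(R)$ fixes $c$. This proves the ``if'' part.

Conversely, take derivations of $c\Downarrow X$ and $c\Downarrow Y$. We may
assume that neither applies the value axiom to a pair, since the pair rule
gives the same result. List the configurations and results of each derivation
in execution order. The entries so far determine whether there is a next entry
and what it is, apart from the choice of a new name. So, where the lists first
differ, they choose different new names $m$ and $m'$ of the same type. Neither
occurs earlier, because all names met so far are in the current repository.
Swapping $m$ and $m'$ throughout the second derivation therefore gives a
derivation from $c$ that agrees with the first for longer. Finitely many such
swaps, all outside $\dom(R)$, make the lists equal.
\qed
\end{proof}

\section{The Bounded Translation}\label{sec:trans}

Formulas are built from equations by the propositional connectives. A variable
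of type $\theta$ ranges over the closed values of type $\theta$ and the two
aborts, and equality is identity of outcomes. The operations $\oplus$, $\pi_i$
and $\pair{\cdot,\cdot}$ have their usual meaning on values. On aborts they may
be given any fixed, type-correct meaning. We write $\vDash$ for entailment.
Aborts are propagated by the formula
\[
F\,a\,b\,\psi\ =\ (a=\fail\Rightarrow b=\fail)\land(a=\nil\Rightarrow b=\nil)
\land(a=\fail\lor a=\nil\lor\psi),
\]
which amounts to $b=a$ when $a$ is an abort, and to $\psi$ otherwise.

The store is represented in static single assignment (SSA) form, by a map $D$
from the references of the initial store to variables. We abbreviate
$\bigwedge_r D(r)=E(r)$ by $D\doteq E$. The translation in~\cite{LT} also
passes a repository, a formula and an SSA counter from each recursive call to
the next, where the counter serves only to supply fresh variables. We regard
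these three as global state. Thus a call $T(M,D,k)$ may add fresh names to the
repository, \emph{emits} clauses of the formula, and returns a pair $(\ret,D')$
describing the outcome and the final store. Below, $\ret$ is a fresh variable
of the type of $M$, and $k\neq\nil$ unless stated otherwise.

\smallskip\noindent\textbf{Base cases.}
Emit $\ret=e$ and return $(\ret,D)$, where $e$ is:
\begin{itemize}
\item $\nil$, if $k=\nil$;
\item $M$ itself, if $M$ is $\fail$, $x$, $m$, $i$ or $()$;
\item $D(r)$, if $M={!r}$;
\item a fresh name $m$, if $M=\lambda x.N$; in this case add $m\mapsto M$ to
the repository.
\end{itemize}

\noindent\textbf{Recursive definitions.}
For $\Rec{f=\lambda x.N}{P}$, take fresh $m$ and $f'$, add
$m\mapsto\lambda x.N\{f'/f\}$ to the repository, emit $f'=m$, and return
$T(P\{f'/f\},D,k)$.

\smallskip\noindent\textbf{Compound terms.}
Compute $(a,D_1)=T(M_1,D,k)$ and make the further calls listed in
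Figure~\ref{fig:trans}. Then emit $F\,a\,\ret\,\psi$ and return $(\ret,D')$.

\begin{figure}[t]
\centering\footnotesize
$\renewcommand{\arraystretch}{1.25}
\begin{array}{l@{\ \ }l@{\ \ }l@{\ \ }l}
\text{term} & \text{further calls} & \psi & D'\\\hline
\pi_i\,M_1 & \text{none} & \ret=\pi_i\,a & D_1\\
r:=M_1 & \text{none} & \ret=()\land r'=a & D_1[r\mapsto r']\\
M_1\oplus N & T(N,D_1,k) & F\,b\,\ret\,(\ret=a\oplus b) & E\\
\pair{M_1,N} & T(N,D_1,k) & F\,b\,\ret\,(\ret=\pair{a,b}) & E\\
\Let{x=M_1}{N} & T(N\{a/x\},D_1,k) & F\,b\,\ret\,(\ret=b) & E\\
m\,M_1 & T(N\{a/y\},D_1,k{-}1) & F\,b\,\ret\,(\ret=b) & E\\
\If{M_1}{N_1}{N_0} & T(N_j,D_1,k) & \psi_{\mathrm{if}} & \text{fresh}\\
x\,M_1 & T(N_j\{a/y_j\},D_1,k{-}1) & \psi_{\mathrm{app}} & \text{fresh}\\\hline
\end{array}$
\caption{Translation of compound terms. The result of a single further call is
written $(b,E)$, and $r'$ is a fresh variable. For $m\,M_1$, the repository
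maps $m$ to $\lambda y.N$.}\label{fig:trans}
\end{figure}

The last two rows branch. They make one call for each index $j$, in increasing
order, with result $(b_j,E_j)$. The map $D'$ gives every reference a fresh
variable, and
\begin{align*}
\psi_{\mathrm{if}}&=\textstyle\bigwedge_j
 \big(g_j\Rightarrow F\,b_j\,\ret\,(\ret=b_j\land D'\doteq E_j)\big),\\
\psi_{\mathrm{app}}&=\textstyle\bigwedge_j
 \big(g_j\Rightarrow((F\,b_j\,\ret\,(\ret=b_j))\land D'\doteq E_j)\big).
\end{align*}
For the conditional, the \emph{guards} $g_0$ and $g_1$ are $a=0$ and $a\neq0$.
For $x\,M_1$, let $m_j\mapsto\lambda y_j.N_j$, for $1\le j\le n$, be the
methods of the type of $x$ that are in the repository on entry to the call. The
guard $g_j$ is then $x=m_j$. If $n=0$, the call instead emits $\ret=\nil$ and
returns $(\ret,D_1)$.

The translation $\sem{M,R,S,k}$ of a valid configuration starts with repository
$R$ and a clause $r_0=S(r)$ for each $r\in\dom(S)$, where $r_0$ is a fresh
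variable. It then calls $T(M,D_S,k)$ with $D_S(r)=r_0$. Its formula $\phi$ is
the conjunction of all the clauses. The recursion terminates, since each
recursive call lowers the bound, or keeps it and has a smaller term.

\begin{remark}\label{rem:typo}
As printed in~\cite{LT}, $\psi_{\mathrm{if}}$ uses $E_1$ (there called $D_1$)
in both branches. This is a misprint: the proofs there use $E_j$, as we do. The
correction is necessary. With $r$ initially $0$, the term
$(\If{0}{()}{r:=1});\,{!r}$ evaluates to $1$, but the printed formula is
satisfiable and entails that it returns $0$. (As usual, $M;N$ is a
$\mathtt{let}$ with an unused variable.)
\end{remark}

\section{Soundness of the Translation}\label{sec:sound}

An \boldemph{assignment} $\sigma$ is a finite, type-respecting map from
variables to closed values. We write $X\sigma$ for the result of substituting
it in $X$, pointwise if $X$ is a map. Variables outside $\dom(\sigma)$ are left
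in place. Let $\sigma^\circ$ be the formula
$\bigwedge_{x\in\dom(\sigma)}x=\sigma(x)$.

The following is Theorem~1 of~\cite{LT}, with its quantifiers made explicit.
The variables generated by the translation are understood to be fresh for
$\sigma_0$ too.

\begin{theorem}[Soundness]\label{thm:sound}
Let $(M,R,S,k)$ be a valid configuration whose free variables have ground type,
and let $\sem{M,R,S,k}$ have formula $\phi$ and return variable $\ret$. For
every assignment $\sigma_0$ that closes the configuration and every outcome
$\chi'$, these conditions are equivalent:
\begin{enumerate}
\item $(M,R,S,k)\sigma_0\Downarrow(\chi',R',S')$ for some $R'$ and $S'$;
\item $\phi\land\sigma_0^\circ\vDash\ret=\chi$ for some
$\chi\sim_{\dom(R)}\chi'$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\Phi=\phi\land\sigma_0^\circ$. By Lemma~\ref{lem:sat} below, $\Phi$ is
satisfiable, so it forces at most one outcome on each variable. We can
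therefore define the \boldemph{forced assignment}
\[
\sigma=\{\,z\mapsto v\ \mid\ v\text{ is a closed value and }\Phi\vDash z=v\,\}.
\]
It is finite, since only variables occurring in $\Phi$ can be forced. It
extends $\sigma_0$ and sends each $r_0$ to $S(r)\sigma_0$, so
\[
(M,R,S,k)\sigma_0=(M\sigma,R\sigma,D_S\sigma,k).
\]
This closed configuration is valid, because values of ground type contain no
names. Lemma~\ref{lem:main} below, applied to the outermost call with
$Q=R\sigma$, shows that it evaluates to an outcome $\hat\chi$ with
$\Phi\vDash\ret=\hat\chi$. By Lemma~\ref{lem:names}, condition~(1) holds
exactly when $\hat\chi\sim_{\dom(R)}\chi'$. So does condition~(2), since
$\hat\chi$ is the only outcome forced on $\ret$.
\qed
\end{proof}

Here are the two lemmas, with $\Phi$ and $\sigma$ as above. The first makes no
reference to the operational semantics or to $\sigma$.

\begin{lemma}[Satisfiability]\label{lem:sat}
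The formula $\Phi$ has a model.
\end{lemma}

\begin{lemma}[Correctness]\label{lem:main}
Let $T(M,D,k)=(\ret,D')$ be any call made during the translation, with
repository $R$ on entry and $R'$ on exit. Suppose that $Q\subseteq R\sigma$ and
that $c=(M\sigma,Q,D\sigma,k)$ is closed and valid. Then $c$ has a result
$(\chi,Q',S')$ such that
\[
\Phi\vDash\ret=\chi,\qquad Q'\subseteq R'\sigma,\qquad
S'=D'\sigma\ \text{ if $\chi$ is a value}.
\]
\end{lemma}

The repository $Q$ holds the methods that exist in the actual execution.
Nothing is required of the other methods in $R\sigma$, which may be open, like
$\lambda x.\,y$ in the Introduction.

\begin{thebibliography}{10}

\bibitem{bmc}
Biere, A., Cimatti, A., Clarke, E.M., Zhu, Y.: Symbolic model checking without
BDDs. In: TACAS 1999. LNCS, vol.~1579. Springer (1999)

\bibitem{cbmc}
Clarke, E.M., Kroening, D., Lerda, F.: A tool for checking ANSI-C programs.
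In: TACAS 2004. LNCS, vol.~2988. Springer (2004)

\bibitem{nominal}
Gabbay, M.J., Pitts, A.M.: A new approach to abstract syntax with variable
binding. Formal Aspects of Computing \textbf{13}, 341--363 (2002)

\bibitem{LT}
Lin, Y.-Y., Tzevelekos, N.: Higher-order bounded model checking.
arXiv:1804.01836 (2018)

\bibitem{LT19}
Lin, Y.-Y., Tzevelekos, N.: A bounded model checking technique for
higher-order programs. In: SETTA 2019. LNCS, vol.~11951. Springer (2019)

\bibitem{sml}
Milner, R., Tofte, M., Harper, R., MacQueen, D.: The Definition of Standard ML
(Revised). MIT Press (1997)

\bibitem{backbone}
Monasson, R., Zecchina, R., Kirkpatrick, S., Selman, B., Troyansky, L.:
Determining computational complexity from characteristic `phase transitions'.
Nature \textbf{400}, 133--137 (1999)

\bibitem{leanette}
Porncharoenwase, S., Nelson, L., Wang, X., Torlak, E.: A formal foundation for
symbolic evaluation with merging. Proc.\ ACM Program.\ Lang.\ \textbf{6}(POPL),
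Article~47 (2022)

\bibitem{tseitin}
Tseitin, G.S.: On the complexity of derivation in propositional calculus. In:
Studies in Constructive Mathematics and Mathematical Logic, Part~II (1968)

\bibitem{vkk}
Voirol, N., Kneuss, E., Kuncak, V.: On counter-example complete verification
for higher-order functions. Technical report, EPFL (2015)

\end{thebibliography}

\appendix
\section{Proofs of Lemmas~\ref{lem:sat} and~\ref{lem:main}}

\begin{proof}[of Lemma~\ref{lem:sat}]
Order the clauses as they are produced. Say that a clause \emph{owns} the fresh
variables created for it. These are $r_0$ for an initial clause, $f'$ for a
$\mathtt{letrec}$, and otherwise $\ret$ together with $r'$ or the variables of
a fresh $D'$, if present. Owned variables occur neither in $\sigma_0^\circ$ nor
in an earlier clause.

Take a clause and fix the values of all variables that it does not own. This
decides each guard and the first argument of each $F$. The guards are mutually
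exclusive, so at most one branch remains. Each $F\,u\,\ret\,\psi$ reduces to
either $\ret=u$ or $\psi$. What is left is a possibly empty conjunction of
equations, with distinct owned variables on the left and no owned variable on
the right. Hence the clause can be satisfied by setting only the variables it
owns.

Start from any valuation that extends $\sigma_0$ and do this for each clause in
turn. No step disturbs $\sigma_0^\circ$ or an earlier clause, so we end with a
model of $\Phi$.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:main}]
We use induction on the tree of calls. Every emitted clause is a conjunct of
$\Phi$. The translation only adds to its repository, so an inclusion such as
$Q\subseteq R\sigma$ remains true for every later repository. Taking bound
variables outside $\dom(\sigma)$, we also have
\begin{equation}\label{eq:subst}
(N\{z/x\})\sigma=(N\sigma)\{\sigma(z)/x\}\qquad\text{for }z\in\dom(\sigma).
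\end{equation}

\noindent\textbf{Base cases.}
The clause is $\ret=e$, and $D'=D$. If $k=\nil$ or $M=\fail$, then $c$ aborts
with $e$. Otherwise $e\sigma$ is a closed value, because $c$ is closed, and
$\Phi\vDash e=e\sigma$ by the definition of $\sigma$. The axiom for $c$ returns
$e\sigma$ and leaves the store unchanged. For an abstraction, we let it choose
the same name $m$ as the translation, which is allowed since
$m\notin\dom(R)\supseteq\dom(Q)$. Then
$Q'=Q[m\mapsto M\sigma]\subseteq R'\sigma$. In the other cases $Q'=Q$.

\smallskip\noindent\textbf{Recursive definitions.}
The clause $f'=m$ gives $\sigma(f')=m$, and again the semantics may choose $m$.
By~\eqref{eq:subst}, the premise of its rule is
\[
\big((P\{f'/f\})\sigma,\ Q[m\mapsto(\lambda x.N\{f'/f\})\sigma],\ D\sigma,\ k\big).
\]
This is closed and valid, being reached from $c$. The induction hypothesis for
the recursive call gives the claim.

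\smallskip\noindent\textbf{Compound terms.}
If $M=x\,M_1$, then $\sigma(x)$ is defined because $c$ is closed, and it lies
in $\dom(Q)\subseteq\dom(R)$ because $c$ is valid. So it is one of the names
$m_j$, and the exception $n=0$ does not arise. Thus, for every compound term,
$\Phi\vDash F\,a\,\ret\,\psi$.

The induction hypothesis for $T(M_1,D,k)$ supplies the first premise,
\[
(M_1\sigma,Q,D\sigma,k)\Downarrow(\chi_1,Q_1,S_1)
\quad\text{with}\quad\Phi\vDash a=\chi_1 .
\]
If $\chi_1$ is an abort, then $c$ has this same result and $F$ gives
$\Phi\vDash\ret=\chi_1$, as required. Otherwise $\chi_1$ is a value $v_1$, and
\[
\sigma(a)=v_1,\qquad S_1=D_1\sigma,\qquad\Phi\vDash\psi .
\]
For a projection, $\psi$ forces $\ret=\pi_i\,v_1$, and $D'\sigma=S_1$. For an
assignment, it forces $\ret=()$ and $r'=v_1$, so $D'\sigma=S_1[r\mapsto v_1]$.
This settles the first two rows of Figure~\ref{fig:trans}.

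In each remaining row we select one further call $T(L,D_1,k_2)=(b,E)$. It is
the only one or, in a branching row, the one whose guard $g_j$ holds under
$\sigma$. The variable tested by that guard is in $\dom(\sigma)$, so
$\Phi\vDash g_j$. Now compare Figures~\ref{fig:sem} and~\ref{fig:trans},
using~\eqref{eq:subst} and, for applications, the equality $Q(m)=R(m)\sigma$
for the name $m$ being called. In every row, the second premise for $c$ starts
from
\[
(L\sigma,Q_1,D_1\sigma,k_2).
\]
This configuration is closed and valid, being reached from $c$, and the
inclusion obtained for $Q_1$ still holds on entry to the selected call. The
induction hypothesis gives it a result $(\chi_2,Q_2,S_2)$ with
$\Phi\vDash b=\chi_2$ and $Q_2\subseteq R'\sigma$.

If $\chi_2$ is an abort, then $c$ has this same result, and the inner $F$ gives
$\Phi\vDash\ret=\chi_2$. Otherwise $\chi_2$ is a value $v_2$, and
$S_2=E\sigma$. The equation under the inner $F$ then forces $\ret$ to be
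$v_1\oplus v_2$, $\pair{v_1,v_2}$ or $v_2$, which is the outcome listed in
Figure~\ref{fig:sem}. Finally, either $D'$ is $E$ or $\Phi\vDash D'\doteq E$.
Since $E\sigma=S_2$ is closed, both give $D'\sigma=S_2$.
\qed
\end{proof}

\end{document}
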